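# A Sharp Sampling Threshold for Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic functional principal component analysis can describe a functional time series by a few score series, even when a single curve ranges over an infinite-dimensional space. We ask whether equally few measurements per curve, taken at random times, determine the curves as the noise vanishes. Under a non-vanishing condition that covers analytic curves, a fixed number $N$ of measurements suffices if and only if $N$ is at least the mean rank of the spectral density. For random $N$, we prove a variational formula for the number of dimensions lost per curve, together with sharp bounds. For functional autoregressions, recovery is characterized by one condition on the mean of $N$ and one on its minimum. For linearly independent finite filters, the loss is the overflow rate of a queue. For purely nondeterministic series, one extra measurement on a positive fraction of the curves makes the sparse past as informative as the fully observed past.

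*Keywords:* Functional time series, dynamic functional principal component analysis, sparse observations, functional filter, von Neumann dimension.

## 1 Introduction

Functional time series (FTS), such as daily pollution profiles, are often recorded at a handful of irregular times. Both reconstruction and forecasting then depend on combining measurements from different days. A basic question is how many measurements per curve are needed.

Static functional principal component analysis suggests a simple count. A curve with $K$ scores, treated on its own as in Yao et al. (2005), needs $K$ noise-free measurements. Dynamic analysis (Panaretos and Tavakoli, 2013; Hörmann et al., 2015) may use far fewer components, but each curve then involves the scores of many days, possibly infinitely many. Rubín and Panaretos (2020) developed best linear recovery for sparse FTS and showed by simulation that neighbouring curves help. Guo, Tan and Huang (2024) reconstruct and forecast sparse FTS with $K$ dynamic components and short functional filters, which reduce to static eigenfunctions under serial weak separability. These works do not determine when the reconstruction error disappears with the noise.

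Related theories do not settle this question. First, results on perfect filtering and tall transfer functions (Kwakernaak and Sivan, 1972; Anderson and Deistler, 2008) concern finite-dimensional systems whose measurements do not change over time. Second, the density condition of Landau (1967) is only necessary. Matching sufficient conditions require special generators and strict oversampling (Gröchenig et al., 2018), and natural random designs are not stable sampling sets (Bass and Gröchenig, 2010). Third, the completeness theorems at critical density of Chistyakov and Lyubarskii (1997), Lyons (2003) and Ghosh (2015) concern exponentials, or determinantal designs built from the space being sampled.

In this work, the observation times are independent and redrawn every day, and the stationary dependence is arbitrary. Let $\kappa$ be the mean rank of the spectral density and $N$ the number of measurements on a curve. We define the **recovery defect** $\delta$, the number of dimensions per day that the data leave undetermined, and prove that
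$$(\kappa-\mathrm EN)_+\le\delta\le \mathrm E(\kappa-N)_+ .$$
Thus $K$ measurements per curve recover $K$ dynamic components, however long the filters are. When $N$ fluctuates around $\kappa$, the upper bound is attained exactly when the dynamic expansion saves no components over the static one. At the other extreme, a broad class of autoregressions is recovered as soon as $\mathrm EN\ge\kappa$, even if most days have no data.

The main tool is an infinite, stationary analogue of Rado's (1942) rank formula for generic points in subspaces (see also Lovász, 1977). We use the classical von Neumann dimension and the mass transport principle (Lyons and Peres, 2016), and a submodularity argument modelled on Shearer's inequality (Chung et al., 1986).

Section 2 defines the defect. Sections 3 and 4 treat reconstruction and forecasting, Section 5 gives an illustration, and Section 6 discusses limitations. All proofs are in the Supplementary Material below.

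## 2 A Framework for Curve Recovery

Let $\{\varepsilon_j(t);\,j\in\mathbb Z,\ t\in[0,1]\}$ be a real, zero-mean, weakly stationary FTS that is mean-square continuous in $t$. We call the index $j$ a day. Suppose that the auto-covariances have a spectral density:
$$c_h(t,s)=\int_{-\pi}^{\pi}f(t,s\mid\omega)e^{-\mathrm ih\omega}\,\mathrm d\omega,\qquad f(t,s\mid\omega)=\sum_k\eta_k(\omega)\overline{\psi_k(t\mid\omega)}\psi_k(s\mid\omega),$$
where the $\psi_k(\cdot\mid\omega)$ are orthonormal. The **dynamic rank** is
$$\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\#\{k:\eta_k(\omega)>0\}\,\mathrm d\omega .$$
For example, the model of Guo, Tan and Huang (2024) is
$$\varepsilon_j(t)=\sum_{k=1}^K\sum_{|l|\le L}\phi_{kl}(t)\,\xi_{(j+l)k}. \tag{1}$$
Here the transfer functions $\sum_l\phi_{kl}e^{\mathrm il\omega}$ are orthonormal and the $K$ score series are mutually uncorrelated. We take their spectral densities to be positive almost everywhere, so that $\kappa=K$.

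Let $\mathcal H$ be the closed complex linear span of the variables $\varepsilon_j(t)$, with $\langle x,y\rangle=\mathrm E\,\bar xy$. The unitary shift $U$ sends $\varepsilon_j(t)$ to $\varepsilon_{j+1}(t)$. For $A\subset\mathbb Z$, let $\mathcal H_A$ be the closed span of the $\varepsilon_j(t)$ with $j\in A$. We abbreviate to $\mathcal H_j$ and $\mathcal H_{\le j}$ in the obvious cases. The **static rank** $\dim\mathcal H_0$ is the number of terms in the ordinary Karhunen–Loève expansion. We write $P_{\mathcal V}$ for the projection onto $\mathcal V$, and $\mathcal V\vee\mathcal W$ for a closed sum.

### 2.1 Sparse Observations

We observe
$$Y_{jz}=\varepsilon_j(t_{jz})+\tau_{jz},\qquad z=1,\dots,N_j,$$
where the $\tau_{jz}$ are white noise of variance $\sigma^2$, uncorrelated with the series.

**Assumption 1 (Observation scheme).** The $N_j$ are i.i.d. copies of $N\in\{0,1,2,\dots\}$, with $\mathrm EN<\infty$. The $t_{jz}$, $j\in\mathbb Z$, $z\ge1$, are i.i.d. with a bounded density. Counts, times, noise and series are mutually independent.

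**Assumption 2 (Non-vanishing).** For every $y\in\mathcal H$, the function $t\mapsto\langle\varepsilon_0(t),y\rangle$ is either identically zero or nonzero almost everywhere.

Both assumptions hold throughout. We call the counts and times the *design*. Assumption 2 is satisfied if $t\mapsto\varepsilon_0(t)$ is mean-square analytic on a neighbourhood of $[0,1]$, for example in (1) with polynomial or Fourier filters. Some such condition is needed: if $\varepsilon_j(t)=\varphi(t)\xi_j$ with white scores, and $\varphi$ vanishes on an interval, then all the measurements of a day may fall in that interval.

Let $\hat\varepsilon_j$ be the best linear predictor of $\varepsilon_j$ from days $1,\dots,J$, given the design. For Gaussian series and noise it is the posterior mean, and no method has smaller error. Put $x_{jz}=\varepsilon_j(t_{jz})$, and let $\mathcal D$ be the closed span of $\{x_{jz};\,j\in\mathbb Z,\ z\le N_j\}$. Then
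$$\lim_{J\to\infty,\ \sigma\to0}\frac1J\sum_{j=1}^J\mathrm E\|\varepsilon_j-\hat\varepsilon_j\|_{L^2[0,1]}^2=R:=\mathrm E\int_0^1\|P_{\mathcal D^\perp}\varepsilon_0(t)\|^2\,\mathrm dt .$$
Indeed, every summand is at least $R$, and the error based on days $j-m,\dots,j+m$ tends to $R$ by dominated convergence as $m\to\infty$ and $\sigma\to0$.

We call the series **recoverable** if $R=0$, that is, if $\mathcal D=\mathcal H$ almost surely. A series with $\kappa=\infty$ is never recoverable (Section S1), so we assume $0<\kappa<\infty$.

### 2.2 The Recovery Defect

The map
$$\int g(t)\varepsilon_j(t)\,\mathrm dt\longmapsto\Big(e^{\mathrm ij\omega}\sqrt{2\pi\eta_k(\omega)}\int g(t)\psi_k(t\mid\omega)\,\mathrm dt\Big)_k \tag{2}$$
identifies $\mathcal H$ with $\bigoplus_kL^2(\{\eta_k>0\},\mathrm d\omega/2\pi)$. Let $e_{jk}$ correspond to $e^{\mathrm ij\omega}$ in the $k$th summand. These are the whitened dynamic scores. They form a Parseval frame, meaning that $\sum_{j,k}|\langle e_{jk},y\rangle|^2=\|y\|^2$ for all $y$, and they satisfy $\sum_k\|e_{0k}\|^2=\kappa$.

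A closed subspace $\mathcal V$ that depends measurably on the design is *stationary* if delaying the design by one day replaces $\mathcal V$ by $U\mathcal V$. Stationary sets of days, operators and families of vectors are defined in the same way, with day indices shifted by one. The von Neumann dimension of $\mathcal V$, or its dimension per day, is
$$d(\mathcal V)=\mathrm E\sum_k\|P_{\mathcal V}e_{0k}\|^2 .$$
The **recovery defect** is $\delta=d(\mathcal D^\perp)=\kappa-d(\mathcal D)$.

**Proposition 1 (Properties of the defect).**

(a) *The series is recoverable if and only if $\delta=0$. If all nonzero values of $2\pi\eta_k(\omega)$ lie in $[\alpha,\beta]$, then $\alpha\delta\le R\le\beta\delta$.*

(b) *The defect depends on $f$ only through the ranges of the operators $f(\cdot,\cdot\mid\omega)$.*

In model (1), therefore, the autocorrelations of the scores do not affect $\delta$. For white scores of unit variance, $\delta$ equals the limiting mean squared error.

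## 3 Curve Reconstruction

### 3.1 General Stationary Series

Let $A^*=\{j:\mathcal H_j\subset\mathcal D\}$ be the set of days whose whole curve is determined by the noise-free data.

**Theorem 1 (Sampling threshold).**

(a) *With the minimum taken over all stationary sets of days,*
$$\kappa-\delta=\min_A\big\{d(\mathcal H_A)+\mathrm E\big(N_0\mathbf 1\{0\notin A\}\big)\big\}. \tag{3}$$
*The minimum is attained at $A^*$.*

(b) *We have $(\kappa-\mathrm EN)_+\le\delta\le\mathrm E(\kappa-N)_+$. In particular, for constant $N$ the series is recoverable if and only if $N\ge\kappa$.*

(c) *Suppose that $\mathrm P(N<\kappa)>0$ and $\mathrm P(N>\kappa)>0$. Then the upper bound in (b) is attained if and only if the static rank equals $\kappa$.*

Formula (3) says that a measurement is wasted only when its entire curve is already determined. The theorem needs no eigenvalue gap, no mixing condition on the series and no decay of the filters.

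**Remark.** Model (1) with $L=0$ is serially weakly separable and has static rank $K$. It therefore has the largest defect among all series of dynamic rank $K$. Under the hypothesis of (c), every series whose static rank exceeds its dynamic rank does strictly better, because well-observed days then supply dimensions missing on other days.

### 3.2 Autoregressive Series

Call the series *autoregressive of order $p$* if the projection of $\mathcal H_1$ onto $\mathcal H_{\le0}$ lies in $\mathcal H_{[1-p,0]}$. The *path* of $y\in\mathcal H$ is the sequence of curves $y_j(t)=\langle\varepsilon_j(t),y\rangle$. A path is *finite* if it vanishes on all but finitely many days. Define
$$\mathcal E=\{y_0(\cdot):\text{the path of }y\text{ is finite and vanishes for }j>0\},\qquad r=\dim\mathcal E .$$
Thus $r$ counts the independent ways in which a disturbance of finite duration can end.

**Theorem 2 (Recovery of autoregressions).** *An autoregressive series of any finite order is recoverable if and only if*
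$$\mathrm EN\ge\kappa\qquad\text{and}\qquad N\ge r\ \text{ almost surely}.$$
*If $N\ge r$ almost surely, then $\delta=(\kappa-\mathrm EN)_+$. In that case, almost surely, $A^*=\mathbb Z$ when $\mathrm EN\ge\kappa$ and $A^*=\emptyset$ otherwise.*

An important case is
$$\varepsilon_j=\rho\,\varepsilon_{j-1}+\sum_{k=1}^Kb_k\zeta_{jk},\qquad\{\rho^lb_k;\ l\ge0,\ k\le K\}\text{ linearly independent}. \tag{4}$$
Here $\rho$ is an operator on $C[0,1]$ with $\|\rho\|<1$, the $b_k$ are continuous, and the $\zeta_{jk}$ are orthonormal. Then $\kappa=K$. If a path vanishes on days $i<j$, the recursion gives
$$\sum_{0\le l<j-i}\ \sum_k\langle\zeta_{(j-l)k},y\rangle\,\rho^lb_k=0 .$$
All the coefficients are then zero, so *a path that vanishes on two days vanishes between them*. Hence $r=0$, and the threshold is exactly $\mathrm EN\ge K$.

A concrete example is
$$\varepsilon_j(t)=\tfrac t2\,\varepsilon_{j-1}(t)+\zeta_j . \tag{5}$$
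Its static rank is infinite. Nevertheless, it is recoverable when a day has 100 measurements with probability $0.01$ and none otherwise.

### 3.3 Finite Functional Filters

**Theorem 3 (Defect of finite filters).** *Consider model (1).*

(a) *The series is recoverable if and only if $N\ge K$ almost surely.*

(b) *Suppose that the $K(2L+1)$ functions $\phi_{kl}$ are linearly independent. Let $Q$, independent of $N$, have a stationary law of the Markov chain*
$$Q_j=\min\{2LK,\ (Q_{j-1}+K-N_j)_+\}. \tag{6}$$
*Then $\delta=\mathrm E(Q+K-N-2LK)_+$.*

Scores arrive at rate $K$, each measurement resolves one, and a score is lost if it leaves the filter window unresolved. Recursion (6) is not new. It describes a finite dam (Moran, 1954) and the information debt of streaming codes (Martinian, 2004; Su et al., 2022). Part (b) identifies it with the reconstruction error of (1).

Suppose that $N$ takes the values $K-1$, $K$ and $K+1$, with $q_\pm=\mathrm P(N=K\pm1)>0$. Detailed balance gives
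$$\delta=q_-\Big/\sum_{i=0}^{2LK}(q_+/q_-)^i . \tag{7}$$
This equals the upper bound of Theorem 1(b) at $L=0$, and tends to the lower bound as $L\to\infty$.

## 4 Forecast

Forecasts can use only the past. Let $\mathcal D_{\le j}$ be the closed span of the noise-free measurements up to day $j$. When $\mathcal D_{\le0}=\mathcal H_{\le0}$, the best linear forecasts from these measurements and from complete curves coincide at every horizon.

Suppose that the series is purely nondeterministic, that is, $\bigcap_j\mathcal H_{\le j}=\{0\}$. Then $\kappa$ is an integer $K$, the dimension of the innovation space $\mathcal H_{\le0}\ominus\mathcal H_{\le-1}$. Let $\Sigma(t,s)$ be the covariance of the innovation curve, and put $\Delta=\det\{\Sigma(t_{0z},t_{0z'})\}_{z,z'\le K}$.

Let $V_\sigma(t)$ be the mean squared error, given the design, of the best linear predictor of $\varepsilon_0(t)$ from the noisy data up to day $0$. Let $t^*$ be an independent copy of $t_{01}$, and put $\bar c=\mathrm E\,c_0(t^*,t^*)$.

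**Theorem 4 (Recovery from the past).** *Let the series be purely nondeterministic.*

(a) *If $N\ge K$ almost surely and $\mathrm P(N>K)>0$, then $\mathcal D_{\le0}=\mathcal H_{\le0}$ almost surely. For any law of $N$, this equality fails on the event $\{N_0<K\}$.*

(b) *If $N\ge K$ almost surely and $\mathrm P(N>K)>0$, then for every $\sigma>0$,*
$$\mathrm E\log\Big\{1+\frac{V_\sigma(t^*)}{\sigma^2}\Big\}\le\frac{K\log(\sigma^2+\bar c\,\mathrm EN/K)-\mathrm E\log\Delta}{\mathrm P(N>K)} .$$
*For mean-square analytic curves, $\mathrm E\log\Delta>-\infty$, and hence $V_\sigma(t^*)=\mathcal O_p(\sigma^2)$ as $\sigma\to0$.*

(c) *In model (4) with $\mathrm EN>K$, almost surely $\mathcal D_{\le0}=\mathcal H_{\le0}$ holds if and only if*
$$N_0+N_{-1}+\dots+N_{1-n}\ge nK\qquad\text{for all }n\ge1 .$$

For $K=1$, the event in (c) has the survival probability of a branching process with offspring law $N$.

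**Remark.** The extra measurement in (a) cannot be dropped. Take $\varepsilon_j(t)=a(t)\zeta_j+b(t)\zeta_{j-1}$ and $N\equiv1$. The vector $\sum_{j\le0}u_j\zeta_j$ is orthogonal to $\mathcal D_{\le0}$ exactly when $u_{j-1}=-u_j\,a(t_{j1})/b(t_{j1})$ for all $j\le0$. A nonzero square-summable solution exists for $(a,b)=(1,2+t)$, but not for $(a,b)=(2+t,1)$. Both series are recoverable from two-sided data by Theorem 1.

## 5 Illustration

The table gives exact limiting errors $R$ for four series of dynamic rank one. In model (1) we take white scores of unit variance and linearly independent filters. The entries follow from Proposition 1, Theorems 1 and 2, and (7).

| Design | (1), $L=0$ | (1), $L=1$ | (1), $L=2$ | Model (5) |
|---|---|---|---|---|
| $N\equiv1$ | 0 | 0 | 0 | 0 |
| $N=0,2$ with probabilities $1/2,\ 1/2$ | $1/2$ | $1/6$ | $1/10$ | 0 |
| $N=0,2$ with probabilities $1/3,\ 2/3$ | $1/3$ | $1/21$ | $1/93$ | 0 |

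The third design collects more data than the first, yet it leaves a positive error for every finite filter. Under it, model (5) has all its curves determined in retrospect. By Theorem 4(c), its whole past is determined in real time on half of the days.

## 6 Discussion

The dynamic rank is the exact number of random measurements per curve needed for recovery. When the counts are irregular, the duration of disturbances matters as well. With finite filters, some information is always lost in a long run of poorly observed days. In model (4), other days can make up any such shortfall, provided that $\mathrm EN\ge K$.

Our results treat the second-order structure as known. In the Gaussian case, the positive error limits bind every procedure, whereas the recovery statements do not include the cost of estimating $f$. We obtain a rate in $\sigma$ only in Theorem 4(b), and it holds in probability. For general series with counts on both sides of $\kappa$, formula (3) is exact but not explicit. Mean-square rates near the threshold remain open.

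## Supplementary Material

### S1 Dimension per Day

Projections onto closed spans of countably many measurable vectors are measurable, by Gram–Schmidt. The partial isometries in the polar decompositions below are measurable by functional calculus, and stationary by uniqueness.

For a stationary family $(g_{jz})$ we have $\mathrm E|\langle g_{0z},e_{jk}\rangle|^2=\mathrm E|\langle g_{(-j)z},e_{0k}\rangle|^2$. Summing gives the mass transport identity
$$\mathrm E\sum_z\|g_{0z}\|^2=\mathrm E\sum_k\sum_{j,z}|\langle g_{jz},e_{0k}\rangle|^2 . \tag{S1}$$

**Lemma S1.** *Let $\mathcal V$ and $\mathcal W$ be stationary subspaces.*

(a) *The function $d$ is additive over orthogonal sums, and $d(\mathcal V)=0$ only if $\mathcal V=\{0\}$ almost surely. Every stationary Parseval frame $(g_{jz})$ of $\mathcal V$ satisfies $d(\mathcal V)=\mathrm E\sum_z\|g_{0z}\|^2$.*

(b) *If $T$ is a bounded stationary operator, then $d(\overline{T\mathcal V})=d(\mathcal V)-d(\mathcal V\cap\ker T)$. In particular, $d(U\mathcal V)=d(\mathcal V)$ and*
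$$d(\mathcal V\vee\mathcal W)+d(\mathcal V\cap\mathcal W)=d(\mathcal V)+d(\mathcal W).$$

(c) *Let a stationary family $(g_s)$, indexed by $s=(j,z)$, have closed span $\mathcal V$ and satisfy $\mathrm E\sum_z\|g_{0z}\|^2<\infty$. Define the leverages*
$$\lambda_s=\sup_y\frac{|\langle g_s,y\rangle|^2}{\sum_{s'}|\langle g_{s'},y\rangle|^2}\in[0,1],$$
*where a ratio with zero or infinite denominator is read as zero. Then $d(\mathcal V)=\mathrm E\sum_z\lambda_{0z}$. Moreover, $\lambda_s=1$ if $g_s$ lies outside the closed span of the other vectors.*

*Proof.* (a) Additivity is clear. If $d(\mathcal V)=0$, stationarity gives $P_{\mathcal V}e_{jk}=0$ almost surely for all $j,k$. The last claim is (S1).

(b) Put $\mathcal V_0=\mathcal V\ominus(\mathcal V\cap\ker T)$. The polar part $W$ of $TP_{\mathcal V}$ maps $\mathcal V_0$ isometrically onto $\overline{T\mathcal V}$. Hence $(We_{jk})$ is a stationary Parseval frame of $\overline{T\mathcal V}$, with $\|We_{0k}\|=\|P_{\mathcal V_0}e_{0k}\|$. Now apply (a). The special cases are $T=U$ and $T=I-P_{\mathcal W}$.

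(c) Let $Ty=(\langle g_s,y\rangle)_s$, defined whenever this sequence is square-summable. Its graph is the orthogonal complement of the vectors $(g_s,-\mathbf 1_s)$, where $\mathbf 1_s$ is a coordinate vector. So $T$ is closed and measurable. By (S1), its domain almost surely contains all the $e_{jk}$ and is therefore dense. Its kernel is $\mathcal V^\perp$.

Let $W$ be the polar part of $T$. Since $\|Wy\|=\|P_{\mathcal V}y\|$, the vectors $W^*\mathbf 1_s$ form a stationary Parseval frame of $\mathcal V$. Also $\|W^*\mathbf 1_s\|^2=\|P_{\overline{\operatorname{ran}T}}\mathbf 1_s\|^2=\lambda_s$, so (a) gives the formula. For the last claim, take $y$ orthogonal to all the other vectors but not to $g_s$. ∎

Part (c) does not use $\kappa<\infty$, and it gives $d(\mathcal D)\le\mathrm EN$. Hence a series with $\kappa=\infty$ is not recoverable.

**Proof of Proposition 1.** (a) The first claim follows from Lemma S1(a). Let $(b_z)$ be an orthonormal basis of $L^2[0,1]$. Applying (S1) to $g_{jz}=P_{\mathcal D^\perp}\int b_z\varepsilon_j$ gives
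$$R=\mathrm E\sum_k\Gamma(P_{\mathcal D^\perp}e_{0k}),\qquad\Gamma(y)=\sum_j\int_0^1|\langle\varepsilon_j(t),y\rangle|^2\,\mathrm dt .$$
Under (2), $\Gamma$ is the quadratic form of multiplication by $(2\pi\eta_k)_k$. Thus $\alpha\|y\|^2\le\Gamma(y)\le\beta\|y\|^2$, which proves the bounds.

(b) Let $\varepsilon$ and $\varepsilon'$ be uncorrelated series whose spectral densities have the same ranges. Then $\varepsilon''=\varepsilon+\varepsilon'$ also has dynamic rank $\kappa$. Lemma S1 applies in $\mathcal H\oplus\mathcal H'$ with the union of the two frames, and by its part (a) the dimensions do not depend on this choice of frame.

The projection $T$ onto $\mathcal H$ sends $\varepsilon''_j(t)$ to $\varepsilon_j(t)$. Since $d(\mathcal H'')=d(\mathcal H)$, Lemma S1(b) shows that $T$ is injective on $\mathcal H''$. It maps $\mathcal D''$ densely into $\mathcal D$, so $d(\mathcal D)=d(\mathcal D'')$. By symmetry, $d(\mathcal D')=d(\mathcal D'')$. ∎

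### S2 Proof of Theorem 1

**Lemma S2.** *Let $\mathcal W$ be a random closed subspace that does not depend on $t_{jz}$. Almost surely, $x_{jz}\in\mathcal W$ if and only if $\mathcal H_j\subset\mathcal W$.*

*Proof.* Condition on the rest of the design. If $\mathcal H_j\not\subset\mathcal W$, some $y\perp\mathcal W$ is not orthogonal to $\mathcal H_j$. By Assumption 2, $\langle x_{jz},y\rangle\ne0$ almost surely. The converse is trivial. ∎

For a stationary set $A$, write $F(A)=d(\mathcal H_A)$ and $\pi(A)=\mathrm P(0\in A)$. By Lemma S1(b), $F$ is invariant under translation of $A$. Since $\mathcal H_{A\cap B}\subset\mathcal H_A\cap\mathcal H_B$, the same lemma gives
$$F(A\cup B)+F(A\cap B)\le F(A)+F(B). \tag{S2}$$

**Lemma S3.** *Every stationary set satisfies $F(A)\ge\kappa\,\pi(A)$.*

*Proof.* Consider the translates $A+1,\dots,A+n$. Let $C_i$ be the set of days lying in at least $i$ of them. Replacing two sets by their union and intersection sorts their two indicators. A fixed finite sequence of such steps therefore turns the translates into $C_1\supset\dots\supset C_n$. By (S2), $nF(A)\ge\sum_iF(C_i)$.

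Fix $0<q<\pi(A)$ and put $i_n=\lfloor qn\rfloor$, so that $nF(A)\ge i_nF(C_{i_n})$. The design is ergodic, so $\pi(C_{i_n})\to1$. Hence $C_{i_n}$ contains any fixed interval $[-m,m]$ with probability tending to one, and
$$\liminf_nF(C_{i_n})\ge\sum_k\|P_{\mathcal H_{[-m,m]}}e_{0k}\|^2 .$$
The right side tends to $\kappa$ as $m\to\infty$. Thus $F(A)\ge q\kappa$, and we let $q\uparrow\pi(A)$. ∎

**Part (a).** Given $A$, put $g_s=(I-P_{\mathcal H_A})x_s$ for the measurements $s=(j,z)$ with $j\notin A$ and $z\le N_j$, and put $g_s=0$ otherwise. Let $\mathcal G$ be their closed span. Then $\mathcal D\subset\mathcal H_A\oplus\mathcal G$, and Lemma S1(c) gives the inequality "$\le$" in (3).

Now take $A=A^*$, so that $\mathcal D=\mathcal H_A\oplus\mathcal G$. Let $\mathcal D_{-s}$ be the closed span of all measurements except $s$. We work on the almost sure event on which Lemma S2 holds for all the countably many spaces $\mathcal D_{-s}$ and $\mathcal D_{-s}\vee\mathcal H_i$.

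Fix a measurement $s=(j,z)$ with $j\notin A^*$. Then $x_s\notin\mathcal D_{-s}$, since otherwise $\mathcal H_j\subset\mathcal D$. So $\mathcal D_{-s}$ has codimension one in $\mathcal D$.

For $i\in A^*$, the space $\mathcal D_{-s}\vee\mathcal H_i$ lies in $\mathcal D$. For the same reason it cannot contain $x_s$, and so it equals $\mathcal D_{-s}$. Consequently $\mathcal H_{A^*}\subset\mathcal D_{-s}$.

It follows that every $g_{s'}$ with $s'\ne s$ lies in $\mathcal D_{-s}$, while $g_s$ does not. Hence $\lambda_s=1$, and Lemma S1(c) gives equality in (3).

**Part (b).** The lower bound follows by taking $A=\emptyset$ in (3). Part (a) also gives
$$\delta=\mathrm E\big[(\kappa-N_0)\mathbf 1\{0\notin A^*\}\big]-\big\{F(A^*)-\kappa\,\pi(A^*)\big\}. \tag{S3}$$
The term in braces is nonnegative by Lemma S3, which proves the upper bound.

**Part (c).** Applying Lemma S1(c) to shifts of a basis of $\mathcal H_0$ shows that $F(A)\le\pi(A)\dim\mathcal H_0$ whenever $\dim\mathcal H_0<\infty$. In particular, $\kappa\le\dim\mathcal H_0$. If equality holds, the set $A=\{j:N_j\ge\kappa\}$ in (3) gives $\delta\ge\mathrm E(\kappa-N)_+$.

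Conversely, suppose that $\delta=\mathrm E(\kappa-N)_+$. Call $A$ *tight* if $F(A)=\kappa\pi(A)$. By (S3), $A^*$ is tight, and up to null sets
$$\{N_0>\kappa\}\subset\{0\in A^*\}\subset\{N_0\ge\kappa\}.$$
Thus $0<\pi(A^*)<1$. By (S2) and Lemma S3, translates and finite intersections of tight sets are tight.

The i.i.d. design is mixing. Therefore $a_j:=\mathrm P(j\in A^*\mid0\in A^*)<1$ for $j\ne0$, since $a_j=1$ would force $a_{nj}=1$ for all $n$. Again by mixing, an intersection $B_n$ of $n$ sufficiently separated translates of $A^*$ satisfies $\pi(B_n)>0$ and
$$\mathrm P(j\in B_n\mid0\in B_n)\le a_j^n+1/n,\qquad0<|j|\le n. \tag{S4}$$

Take orthonormal $u_1,\dots,u_m\in\mathcal H_0$, and consider the family $g_{ji}=\mathbf 1\{j\in B_n\}U^ju_i$. Fix $i$ and $\gamma>0$. Choose a unit vector $y$ that is a finite combination of the $e_{jk}$ and has $|\langle u_i,y\rangle|^2\ge1-\gamma$. The numbers $w_j=\sum_{i'}|\langle U^ju_{i'},y\rangle|^2$ are summable by the Parseval property, and $w_0\le1$. On the event $\{0\in B_n\}$,
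$$\lambda_{0i}\ge\frac{1-\gamma}{1+\sum_{j\in B_n\setminus\{0\}}w_j}.$$
By (S4) and dominated convergence, the conditional mean of the sum in the denominator tends to zero. Lemma S1(c) now gives
$$\kappa=\lim_nF(B_n)/\pi(B_n)\ge m(1-\gamma).$$
Hence $\dim\mathcal H_0\le\kappa$. ∎

### S3 Proof of Theorem 2

**Lemma S4.** *For every $p\ge1$, $\mathrm P(\{1,\dots,p\}\subset A^*)\ge\pi(A^*)^p$.*

*Proof.* Fix the counts, and let $I$ be the indicator of $\{i\in A^*\}$. Fix a measurement $s$ and condition on all the other times. Put $\mathcal W=\mathcal D_{-s}\vee\mathcal H_i$, and let $n$ be the codimension of $\mathcal D_{-s}$ in $\mathcal W$.

If $n=0$ then $I=1$, and if $n\ge2$ then $I=0$. If $n=1$, then $I=1$ exactly when $x_s\in\mathcal W\setminus\mathcal D_{-s}$. By Lemma S2, this event has conditional probability zero or one.

Thus integrating out one time, and hence any finite number of times, leaves $I$ almost surely unchanged. By Kolmogorov's zero–one law, $I$ almost surely equals $\mathrm P\{i\in A^*\mid(N_j)_j\}$. This is an increasing function of the independent counts. The inequality of Harris (1960) states that bounded increasing functions of independent variables are nonnegatively correlated. Applying it repeatedly proves the lemma. ∎

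We next show that a path can be cut after any $p$ consecutive zero curves. Suppose $y\perp\mathcal H_{[1-p,0]}$, and put $y'=P_{\mathcal H_{\le0}}y$. The paths of $y$ and $y'$ agree for $j\le0$. Iterating the autoregressive property gives $P_{\mathcal H_{\le0}}\mathcal H_j\subset\mathcal H_{[1-p,0]}$ for $j>0$. Hence $y'_j=0$ for $j>0$.

Assume now that $N\ge r$ almost surely. By Assumption 2, each new time almost surely lowers the dimension of the subspace of $\mathcal E$ vanishing at the previous times, until that dimension is zero. So, almost surely, no nonzero element of $\mathcal E$ vanishes at all the observation times of any one day. There are two cases.

*Case 1: $\pi(A^*)>0$.* By Lemma S4 and ergodicity, $A^*$ contains runs of length $p$ arbitrarily far out in both directions. Suppose that $0\ne y\perp\mathcal D$. Its path vanishes on $A^*$ and at all observation points, and is nonzero on some day.

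Cut the path at a run after that day, and subtract its cut at a run before that day. The result is a nonzero finite path that vanishes at all observation points. Its last nonzero curve belongs to $\mathcal E$, which is a contradiction. Hence $\delta=0$ and $A^*=\mathbb Z$, and Theorem 1(b) gives $\mathrm EN\ge\kappa$.

*Case 2: $\pi(A^*)=0$.* Then $A^*=\emptyset$ and $\delta>0$. Theorem 1(a) gives $\delta=\kappa-\mathrm EN$, so $\mathrm EN<\kappa$.

These two cases prove all the claims when $N\ge r$ almost surely.

Finally, suppose that $\mathrm P(N=n)>0$ for some $n<r$. Choose $n+1$ paths supported in a common interval $[-m,0]$ whose curves on day $0$ are linearly independent. Almost surely there is a run of $\ell>(n+1)m$ days on which $N_j=n$.

This run supports $(n+1)(\ell-m)>n\ell$ translates of the chosen paths. They are linearly independent, as one sees by inspecting the last day involved in a linear relation. Some nonzero combination therefore vanishes at all $n\ell$ observation points of the run. It also vanishes outside the run, so $\mathcal D\ne\mathcal H$. ∎

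### S4 Proof of Theorem 3

Any finitely many scores are linearly independent, because their spectral densities are positive almost everywhere. Assumption 2 therefore says that every linear combination of the $\phi_{kl}$ is identically zero or nonzero almost everywhere. By Proposition 1(b), we may take the scores to be orthonormal. They then form an orthonormal basis of $\mathcal H$, which we use to compute $d$.

(a) Sufficiency is Theorem 1(b). If $\mathrm P(N<K)>0$, there are arbitrarily long runs of days with $N_j<K$. A run of length $\ell$ has at most $(K-1)\ell$ measurements, while $K(\ell-2L)$ scores affect no day outside it. For $\ell>2LK$, a nonzero combination of these scores is orthogonal to $\mathcal D$.

(b) Let $M_J$ be the dimension of the span of the measurements on days $1,\dots,J$. These involve only scores indexed by $[1-L,J+L]$. Summing $\mathrm E\|P_{\mathcal D}\xi_{ik}\|^2$ over those scores gives $(J+2L)(K-\delta)\ge\mathrm EM_J$.

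Scores indexed by $[1+L,J-L]$ affect no days outside $1,\dots,J$. Their span therefore meets $\mathcal D^\perp$ in dimension at least $K(J-2L)-M_J$, which gives $(J-2L)\delta\ge K(J-2L)-\mathrm EM_J$. The two inequalities show that $\mathrm EM_J/J\to K-\delta$.

Join the measurement $(j,z)$ to the score $\xi_{ik}$ when $|i-j|\le L$. A square minor of the coefficient matrix is a signed sum, over perfect matchings, of products of filters evaluated at the corresponding times. Distinct matchings give linearly independent tensor products. By Fubini's theorem and the non-vanishing property, the minor is almost surely nonzero whenever a perfect matching exists. Thus $M_J$ is the size of a maximum matching.

In time order, the neighbours of each score form an interval of measurements. For such graphs, a maximum matching is obtained by taking the measurements in order and matching each to the available score that expires first (Glover, 1967).

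Start with $Q_0=2LK$ waiting scores. On day $j$, the $K$ scores of index $j+L$ arrive, and up to $N_j$ of the oldest waiting scores are matched. The remaining scores are always the most recent ones. Any beyond the newest $2LK$ have index $j-L$ and expire. Hence $Q_j$ follows (6), and
$$M_J=K(J+2L)-Q_J-\sum_{j=1}^J(Q_{j-1}+K-N_j-2LK)_+ .$$
If $N\equiv K$, nothing expires and both sides of the claimed formula are zero. Otherwise, one of the states $0$ and $2LK$ is accessible from every state. The chain then has a unique stationary law, to which its time averages converge. Dividing by $J$ proves the formula. ∎

### S5 Proof of Theorem 4

By the Wold decomposition, the shifts of an orthonormal basis of the innovation space form an orthonormal basis of $\mathcal H$. Lemma S1(a) shows that this space has dimension $\kappa=K$.

Order the measurements lexicographically. Let $v_z(\sigma)$ be the error variance for predicting $x_{0z}$ from the noisy data of days $j<0$ together with $Y_{01},\dots,Y_{0(z-1)}$. This is defined for all $z\ge1$ and does not depend on $N_0$.

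**Lemma S5.** *For any law of $N$ and every $\sigma>0$,*
$$\mathrm E\sum_{z\le N_0}\log\Big\{1+\frac{v_z(\sigma)}{\sigma^2}\Big\}\le K\log\Big\{1+\frac{\bar c\,\mathrm EN}{K\sigma^2}\Big\}. \tag{S5}$$

*Proof.* Let $G$ be the Gram matrix of the $x_{jz}$ observed on days $1,\dots,J$. We use the standard factorization of $\det(\sigma^2I+G)$ into successive prediction variances, as in information bounds for Gaussian processes (Seeger et al., 2008). Using the infinite past only lowers these variances. So $J$ times the left side of (S5) is at most $\mathrm E\log\det(I+G/\sigma^2)$.

Write $G=G'+G''$, where $G''$ is the Gram matrix of the projections onto $\mathcal H_{\le0}$. Then $G'$ is nonnegative definite with rank at most $JK$. By concavity,
$$\log\det(I+G/\sigma^2)\le JK\log\Big(1+\frac{\operatorname{tr}G}{JK\sigma^2}\Big)+\frac{\operatorname{tr}G''}{\sigma^2}.$$
Here $\mathrm E\operatorname{tr}G=J\bar c\,\mathrm EN$. Pure nondeterminism and dominated convergence give
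$$\mathrm E\operatorname{tr}G''=\mathrm EN\sum_{j=1}^J\mathrm E\|P_{\mathcal H_{\le0}}\varepsilon_j(t^*)\|^2=o(J).$$
Apply Jensen's inequality, divide by $J$, and let $J\to\infty$. ∎

Let $D_j$ be the codimension of $\mathcal D_{\le j-1}$ in $\mathcal D_{\le j-1}\vee\mathcal H_j$. It may be infinite, it is at least $K$, and it is independent of $N_j$. By Lemma S2, each measurement on day $j$ adds one dimension until $\mathcal H_j$ is contained in the span. So $v_z(0)>0$ exactly when $z\le D_0$.

Divide (S5) by $\log\sigma^{-2}$ and let $\sigma\to0$. Since $v_z(\sigma)\ge v_z(0)$, Fatou's lemma gives
$$\mathrm E\min(N_0,D_0)\le K. \tag{S6}$$

**Part (a).** Under the hypotheses, $\min(N_0,D_0)\ge K$. By (S6) and independence, $\mathrm P(N_0>K)\,\mathrm P(D_0>K)=0$. Hence $D_j=K\le N_j$ for all $j$ almost surely, and so $\mathcal H_j\subset\mathcal D_{\le j}$ for all $j$. This gives $\mathcal D_{\le0}=\mathcal H_{\le0}$.

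If $N_0<K$, the projection of $\mathcal D_{\le0}$ onto the innovation space has dimension less than $K$, so the equality fails.

**Part (b).** Given the earlier noisy data, the prediction covariance of $(Y_{01},\dots,Y_{0K})$ dominates the matrix $\{\Sigma(t_{0z},t_{0z'})\}$. Hence $\prod_{z\le K}\{\sigma^2+v_z(\sigma)\}\ge\Delta$. Insert this into (S5) and discard the terms with $z>K+1$:
$$\mathrm P(N>K)\,\mathrm E\log\{1+v_{K+1}(\sigma)/\sigma^2\}\le K\log(\sigma^2+\bar c\,\mathrm EN/K)-\mathrm E\log\Delta .$$
The variable $v_{K+1}(\sigma)$ is the error at an independent time when only $K$ measurements of day $0$ are used. Since $N_0\ge K$, it stochastically dominates $V_\sigma(t^*)$. This proves the bound.

In the analytic case, $\Delta$ is a real-analytic function on a neighbourhood of $[0,1]^K$. It is not identically zero, because the innovations span a space of dimension $K$. Its logarithm is therefore integrable against the bounded design density. Markov's inequality gives $V_\sigma(t^*)=\mathcal O_p(\sigma^2)$.

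**Part (c).** Since $\mathrm EN>K$, (S6) implies $\mathrm P(D_0<N_0)>0$. By ergodicity, there are arbitrarily early days $i$ with $\mathcal H_i\subset\mathcal D_{\le i}$. Fix such a day $i<0$.

If $y\perp\mathcal D_{\le i}$, its path vanishes on day $i$ and on arbitrarily early days. In model (4), a path that vanishes on two days vanishes between them. Hence $\mathcal D_{\le i}=\mathcal H_{\le i}$. For $j>i$, the same property gives
$$\mathcal H_{\le j}=\mathcal H_{\le i}\vee\mathcal H_j=\mathcal D_{\le j-1}\vee\mathcal H_j .$$

Put $Q_j=\dim(\mathcal H_{\le j}\ominus\mathcal D_{\le j})$. Then $Q_i=0$, and for $j>i$ we have $D_j=Q_{j-1}+K$ and $Q_j=(Q_{j-1}+K-N_j)_+$. Iterating,
$$Q_0=\max_{0\le n\le-i}\ \sum_{l=0}^{n-1}(K-N_{-l}).$$
Letting $i\to-\infty$ along such days shows that $Q_0=0$ exactly under the stated condition. ∎

## References

Anderson, B. D. O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE J. Control Meas. Syst. Integr.*, 1.

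Bass, R. F. and Gröchenig, K. (2010). Random sampling of bandlimited functions. *Israel J. Math.*, 177.

Chistyakov, G. and Lyubarskii, Y. (1997). Random perturbations of exponential Riesz bases in $L^2(-\pi,\pi)$. *Ann. Inst. Fourier*, 47.

Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43.

Ghosh, S. (2015). Determinantal processes and completeness of random exponentials: the critical case. *Probab. Theory Related Fields*, 163.

Glover, F. (1967). Maximum matching in a convex bipartite graph. *Naval Res. Logist. Quart.*, 14.

Gröchenig, K., Romero, J. L. and Stöckler, J. (2018). Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions. *Invent. Math.*, 211.

Guo, Z., Tan, J. and Huang, H. (2024). A unified principal component analysis for stationary functional time series. arXiv:2408.02343.

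Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56.

Hörmann, S., Kidziński, Ł. and Hallin, M. (2015). Dynamic functional principal components. *J. R. Stat. Soc. Ser. B*, 77.

Kwakernaak, H. and Sivan, R. (1972). The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control*, 17.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117.

Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press.

Lyons, R. (2003). Determinantal probability measures. *Publ. Math. IHÉS*, 98.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Martinian, E. (2004). *Dynamic Information and Constraints in Source and Channel Coding*. PhD thesis, MIT.

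Moran, P. A. P. (1954). A probability theory of dams and storage systems. *Aust. J. Appl. Sci.*, 5.

Panaretos, V. M. and Tavakoli, S. (2013). Cramér–Karhunen–Loève representation and harmonic principal component analysis of functional time series. *Stochastic Process. Appl.*, 123.

Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.*, 13.

Rubín, T. and Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. *Electron. J. Stat.*, 14.

Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory*, 54.

Su, P.-W., Huang, Y.-C., Lin, S.-C., Wang, I-H. and Wang, C.-C. (2022). Random linear streaming codes in the finite memory length and decoding deadline regime, Part I: Exact analysis. *IEEE Trans. Inform. Theory*, 68.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.*, 100.
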